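\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\FZ}{\mathcal F^Z}
\newcommand{\tN}{\widetilde N}
\newcommand{\hI}{\widehat I}
\newcommand{\hS}{\widehat S}
\newcommand{\Er}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dk}{\mathsf d}
\allowdisplaybreaks

\title{\bf Gaussian filtering of a stochastic SIR outbreak from index case to
extinction, and the efficiency bound for the dark figure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Kalman filter is a common tool for estimating undetected
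infections. Its justification is delicate at both ends of an outbreak, where the
state-dependent noise degenerates. We consider the supercritical Markov SIR
epidemic with one index case and $n$ susceptibles, observed through the exact
times of its detections. First, for known parameters, we add one term to the
covariance equation of the extended Kalman filter. The resulting filter
reproduces the exact conditional law of the number of infectives, up to a
Wasserstein error of the order of the squared logarithm of that number. The
moment bounds are uniform in time and in $n$, outside an event of
superpolynomially small probability. Second, we let the rates and $n$ be unknown.
The deterministic case curve then leaves the number of unreported infections
undetermined. We prove that the complete record of a major outbreak is locally
asymptotically normal in this direction, with rate $\sqrt{\log n}$ and explicit
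Fisher information, and we construct an estimator that attains the bound.

\medskip\noindent
{\bf Keywords} Nonlinear filtering, state-dependent noise, extended Kalman
filter, Stein's method, dark figure, local asymptotic normality

\medskip\noindent
{\bf 2020 Mathematics Subject Classification} 60G35, 62M05, 62F12, 92D30
\end{abstract}

\section{Introduction}

We study a filtering problem in which the noise depends on the hidden state and
vanishes on the boundary of the state space. It arises when the number of
undetected infections, the dark figure, is to be inferred from reported cases.
Mbouandi Njiasse, Ouabo Kamkumo and Wunderlich \cite{source} approach it through
diffusions
\begin{equation}\label{diff}
dY=f\,dt+\sqrt\varepsilon\,\sigma\,dW^{(1)}+\sqrt\varepsilon\,g\,dW^{(2)},\qquad
dZ=h\,dt+\sqrt\varepsilon\,\ell\,dW^{(2)},
\end{equation}
where $\varepsilon$ is the inverse population size and all coefficients depend on
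the signal $Y$. For almost linear drifts, strongly injective $h$ and elliptic
noise, they bound the error of the extended Kalman filter (EKF) at order
$\sqrt\varepsilon$. Under a stability hypothesis they show that initial errors are
forgotten.

Two questions remain. Is the Gaussian law returned by the filter close to the true
conditional law, over a whole outbreak? And how much can be recovered when the
scale of the hidden epidemic is itself unknown? In the epidemic example of
\cite{source} one has $\ell\ell^\top=\alpha y+\rho^+z$, so the quadratic variation
of $Z$ in \eqref{diff} reveals the signal. This is an artifact of the diffusion
approximation. We therefore pose both questions for the epidemic jump process
itself.

\paragraph{Literature review}
Picard \cite{picard} compared the EKF with the optimal filter for small-noise
diffusions whose observation noise does not depend on the signal. Higher-order
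small-noise expansions are developed in \cite{kurisaki}. Kalman filters based on
Gaussian approximations are used for epidemics in \cite{kamkumo,narci} and for
branching processes in \cite{lewis}. The unconditional shape of an outbreak
started by one case is classical \cite{barbour,barbourreinert}. Approximations of
this kind do not by themselves control conditional laws.

Unreported cases in deterministic SIR models are studied in \cite{magal}. If the
population size is unknown, a scaling symmetry prevents their identification
\cite{baek,loman}. The idea that second-order statistics carry information on
reporting appears in O'Dea and Drake \cite{odea}. In linear models, however,
reporting and transmission can remain confounded \cite{bracher,stadler}. Baek et
al.\ \cite{baek} give Cram\'er--Rao bounds for the population size when all early
events are observed.

Our proofs borrow three ideas. Integration by parts with the observation held
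fixed is used for filtering in \cite{picard}. Its combination with Stein's method
on Poisson space is due to Peccati, Sol\'e, Taqqu and Utzet \cite{pstu}.
Estimating a noise level from the autocorrelation of filter residuals goes back to
Mehra \cite{mehra}.

\paragraph{Our contribution}
We treat the supercritical Markov SIR model with one index case and exactly
observed detection times. Theorem \ref{thmA} gives, for known parameters, an
explicit Gaussian filter for the number $I$ of infectives. Its distance to the
optimal filter is of order $\log^2(2+I)$ individuals, whereas the conditional
standard deviation is of order $\sqrt I$. The bound holds from the index case to
extinction, outside a negligible event, and it is sharp up to the logarithm. The
filter differs from the EKF by one term. We make no claim about the unmodified
EKF.

This precision gives access to the exact likelihood of an entire outbreak.
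Theorem \ref{thmB} shows that, with all parameters unknown, the total number of
infections in a major outbreak can be estimated with relative error
$(\mathcal I\log n)^{-1/2}$, where $\mathcal I$ is explicit. No estimator does
better in the local asymptotic minimax sense. To first order all the information
comes from the exponential growth and the exponential decline. The peak, which
contains almost all cases, contributes none.

\paragraph{Paper outline}
Section 2 describes the model. Section 3 defines the filter and fixes notation.
Section 4 compares the filter with the conditional law, and Section 5 treats the
dark figure. The Appendix states the standard results that we use.

\section{The partially observed epidemic}

Let $X=(S,I)^\top$ count susceptible and undetected infective individuals, with
$X_0=(n,1)^\top$. The transitions are
\[
\begin{array}{lll}
\text{infection:}& \xi_1=(-1,1)^\top& \text{at rate } a_1(X)=\beta SI/n,\\
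\text{unnoticed recovery:}& \xi_2=(0,-1)^\top& \text{at rate } a_2(X)=\rho I,\\
\text{detection and isolation:}& \xi_3=(0,-1)^\top& \text{at rate } a_3(X)=\alpha I.
\end{array}
\]
This is the mechanism of \cite[Section 2]{source} with permanent immunity. Put
$\gamma=\alpha+\rho$ and $m=\alpha n$. The parameter
$\theta=(\alpha,\beta,\gamma)$ lies in a compact set
$\Theta\subset\{0<\alpha<\gamma<\beta\}$. Positive constants $c,C$ depend only on
$\Theta$ unless stated otherwise, and $n$ is always large enough.

Let $N_j$ count transitions of type $j$, let $N=N_1+N_2+N_3$, and let
$\tN_j=N_j-\int a_j(X)dt$. We observe $Z=N_3$, with filtration $(\FZ_t)$. Set
\[
\Xi=1+\max_j\sup_t|\tN_j(t)|,\qquad \Omega_n=\{\Xi\le n^{2/3}\}.
\]
There are at most $2n+1$ jumps. By the Burkholder--Davis--Gundy inequality, for
all $q\ge1$,
\begin{equation}\label{Xi}
\|\Xi\|_q\le C_q\sqrt n,\qquad \Pp(\Omega_n^c)\le C_qn^{-q}.
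\end{equation}

Define $z_t=n^{-1}\int_0^tI_u\,du$ and $\bar y(z)=1-e^{-\beta z}-\gamma z$. Let
$z_*$ be the positive zero of the concave function $\bar y$. From
$dS=-\beta S\,dz-d\tN_1$ and $I=n+1-S-N_2-N_3\ge0$ we get
\begin{equation}\label{clock}
\Big|\frac{Z_t}m-z_t\Big|+\Big|\frac{S_t}n-e^{-\beta z_t}\Big|
+\Big|\frac{I_t}n-\bar y(z_t)\Big|+(z_t-z_*)^+\le\frac{C\,\Xi}n .
\end{equation}
Only the martingales up to time $t$ enter this bound.

The true growth rate is $r^*_t=\beta S_t/n-\gamma$, and $T_e$ denotes the
extinction time. The two ends of a major outbreak are described by
\[
\beta_+=\beta,\qquad\beta_-=\beta e^{-\beta z_*},\qquad r_\pm=\beta_\pm-\gamma,
\qquad r_-<0<r_+ .
\]
Put $t_1=(\log n)/r_+$ and $t_2=t_1+(\log n)/|r_-|$. From now on $\ell$ denotes the
profile $\ell(t)=e^{r_+t}$ for $t\le t_1$ and $\ell(t)=ne^{r_-(t-t_1)}$ for
$t\ge t_1$.

\section{A modified extended Kalman filter and some general notions}

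\subsection{The filter}

For $a,b>0$ let
\[
\kappa(a,b)=\sqrt{(b-\gamma)^2/4+2ab},\qquad k(a,b)=\kappa(a,b)+(b-\gamma)/2 .
\]
Both $k(a,b)$ and $k(a,b)-(b-\gamma)$ are positive. We write
$\kappa_\pm=\kappa(\alpha,\beta_\pm)$.

\begin{definition}\label{deffilter}
The filter consists of the mean $M=(\hS,\hI)^\top$ and of processes $\pi$ and
$G=(G_1,G_2)^\top$. With
\[
s=\hS/n,\quad y=\hI/n,\quad r=\beta s-\gamma,\quad k=\alpha(G_2-1),\quad
d\nu=dZ-\alpha\hI\,dt,
\]
they solve
\begin{equation}\label{filter}
\begin{aligned}
d\hS&=-\beta s\hI\,dt+G_1\,d\nu,\qquad d\hI=r\hI\,dt+(G_2-1)\,d\nu,\\
\dot\pi&=y\,(\beta s-2\beta\pi-2\beta sG_1-\alpha G_1^2),\\
\dot G_1&=-(k+\beta y)G_1-\beta s(G_2+1)+\beta\pi,\\
\dot G_2&=(r+2\alpha)G_2-\alpha G_2^2+\beta s+\rho+2\beta yG_1 .
\end{aligned}
\end{equation}
A \emph{rest point} is a value of $(s,y,\pi,G)$ with $s>0$, $y=0$,
$k=k(\alpha,\beta s)$ and $G_1=\beta(\pi-s(G_2+1))/k$. The initial values are
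$M_0=X_0$, $\pi_0=0$, and the value $G^0$ of $G$ at the rest point with $s=1$,
$\pi=0$. The covariance of the filter is
\[
Q=\begin{pmatrix}n\pi&G_1\hI\\G_1\hI&G_2\hI\end{pmatrix}.
\]
\end{definition}

Let $A=\sum_{l=1}^2\xi_l\nabla a_l(M)^\top$ and
$\Sigma=\sum_{l=1}^2a_l(M)\xi_l\xi_l^\top$. Entry by entry, \eqref{filter} gives
\begin{equation}\label{ric}
dQ=(AQ+QA^\top+\Sigma-\alpha\hI GG^\top)\,dt+\Gamma\,d\nu,\qquad
\Gamma=(G_2-1)\begin{pmatrix}0&G_1\\G_1&G_2\end{pmatrix}.
\end{equation}
Without the term $\Gamma\,d\nu$ these are the EKF equations of
\cite[Section 3]{source}. The added term makes the gain continuous at detections,
which matters when few individuals are infective. With $e_2=(0,1)^\top$ and
\[
F(\tilde y)=\begin{pmatrix}-\beta\tilde y&-\beta s-\alpha G_1\\
\beta\tilde y&r-k\end{pmatrix},\qquad\text{so that }F(y)=A-\alpha Ge_2^\top,
\]
the error $\Er=X-M$ satisfies exactly
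\begin{equation}\label{err}
d\Er=F(I/n)\Er\,dt+\xi_1d\tN_1+\xi_2d\tN_2-G\,d\tN_3,\qquad\Er(0)=0 .
\end{equation}

\subsection{Some definitions}

\begin{definition}
A family of random variables is \emph{tame} if its restrictions to $\Omega_n$ are
bounded in every $L^q$, uniformly in $n$, $\theta$ and all deterministic time
arguments. The symbol $\T$ stands for tame variables that may change from line to
line.
\end{definition}

Products of tame variables are tame, and so are their sums or integrals against
summable deterministic weights. We often use the following consequence of
\eqref{BR}.
\begin{itemize}
\item[(K)] Let $f$ be predictable, with $|f|\le n^C$ on $\Omega_n$. If
$f_v\sqrt{I_v}$ is tame for $v\in[u,u+1]$, then
$\sup_{t\le u+1}|\int_u^tf\,d\tN_j|$ is tame.
\end{itemize}
To see this, truncate $f$ at $n^C$, use \eqref{Xi} on $\Omega_n^c$, and note that
$|f|^qI\le(|f|\sqrt I)^q$ for $q\ge2$. All stochastic integrals below are pathwise
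Stieltjes integrals.

\begin{definition}
A \emph{predictor} is a solution of
$d\Lambda'=r'\Lambda'dt+k'(dZ-\Lambda'dt)$, where $r',k'$ are
$(\FZ_t)$-predictable and the following hold on $\Omega_n$:
\begin{itemize}
\item $\Lambda'\ge0$, $\Lambda'_0\le C$ and $\sup|r'-r^*|\le C(\Xi+\sqrt n)/n$;
\item $k'$ and its total variation are bounded by $C$;
\item $k'\ge c$ and $k'-r'\ge c$ outside a time interval of length at most $C$.
\end{itemize}
\end{definition}

Finally, let $h_j=\nabla\log a_j$, with $h_j=0$ where $a_j=0$, and let
$\underline X=1+\min(S,I)$. For $u\le t$ put
\begin{gather*}
H^j_{u,t}=\int_{(u,t]}h_j(X_-)\,d\tN_j,\qquad H_{u,t}=\sum_{j=1}^3H^j_{u,t},\qquad
w(u,t)=\min_{[u,t]}(1+I),\\
\varrho(u,t)=\sum_{j=1}^3|H^j_{u,t}|^2+\int_{(u,t]}\underline X_-^{-2}(dN+I\,dv)
+\max_{[u,t]}\underline X^{-1}.
\end{gather*}
We also use the decreasing function $\Psi(w)=w^{-1}\log(1+w)\le w^{-1/2}$.

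\section{Error estimation with respect to the optimal filter}

Let $W_1$ be the Wasserstein distance on $\mathbb R$, and let
\[
\mathcal W_t=W_1\big(\mathcal L(I_t\mid\FZ_t),\ \mathcal N(\hI_t,Q_{22}(t))\big).
\]
This distance is not rescaled: its unit is one individual.

\begin{theorem}\label{thmA}
For all sufficiently large $n$ and all $\theta\in\Theta$, on $\Omega_n$ the filter
exists for all times, with $\hI>0$ and $c\hI\le Q_{22}\le C\hI$. For every $q\ge1$
there is $C_q$, depending only on $q$ and $\Theta$, such that
\begin{equation}\label{main}
\sup_{t\ge0}\ \E\Big[\one_{\Omega_n}\Big(\frac{\mathcal W_t}{\log^2(2+\hI_t)}\Big)^q\Big]\le C_q .
\end{equation}
Moreover, $n^{-1/2}\sup_t|X_t-M_t|$ and $(1+\hI_t)^{-1/2}|I_t-\hI_t|$ are tame.
\end{theorem}

\begin{remark}
We have $|\E[I_t\mid\FZ_t]-\hI_t|\le\mathcal W_t$. In the units of \eqref{diff},
the filter is thus within order $\varepsilon\log^2(1/\varepsilon)$ of the optimal
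estimate. A law on the integers has distance at least $c$ from any Gaussian law of
variance at least one. Hence at most the logarithm in \eqref{main} can be removed.
\end{remark}

The proof rests on four lemmas. The first is pathwise.

\begin{lemma}\label{lpath}
There are $\delta\in(0,z_*)$ and $T_0>0$ such that, with
$\sigma=\inf\{t:z_t=\delta\}$, the following hold on $\Omega_n$.
\begin{itemize}
\item[(a)] The filter is global, $\hI>0$, $s\ge c$, $G_2\ge c$ and
$\int_0^\infty y\,dt\le C$. The path $(s,y,\pi,G)$ and its total variation are
bounded by $C$.
\item[(b)] Outside $[\sigma,\sigma+T_0]$ we have $k\ge c$ and $k-r\ge c$.
\item[(c)] If $\int|\tilde y|dt\le C$ and $d\chi=F(\tilde y)\chi\,dt+d\mu$ with
$\mu(0)=0$, then $\sup_{[0,t]}|\chi|\le C(|\chi(0)|+\sup_{[0,t]}|\mu|)$.
\item[(d)] $\sup_t|X_t-M_t|\le C\,\Xi$.
\end{itemize}
Let $\theta'=(\alpha',\beta,\gamma)\in\Theta$ and $\alpha'n'=\alpha n$. Then
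(a)--(d) also hold for the filter built from $(\theta',n')$ and driven by the same
$Z$, with $(n'/n)X$ in place of $X$.
\end{lemma}

\begin{proof}
\emph{Near a rest point.} Write $\dot G=\mathsf f(G,s,y,\pi)$. At a rest point
$\mathsf f=0$, and $\partial_G\mathsf f$ is triangular with diagonal entries $-k$
and $-2\kappa(\alpha,\beta s)$. Each rest point in a given compact set therefore has
a ball of fixed radius on which $k\ge c$, $k-r\ge c$, and
$\langle v,\partial_G\mathsf f\,v\rangle\le-c|v|^2$ for a suitable inner product.

Suppose that at time $u$ the filter is within $\delta'$ of such a point, that
$\hI_u>0$, and that $Z_t-Z_u\le\delta'n$. While the filter is in the ball, the
equation $d\hI=-(k-r)\hI\,dt+(k/\alpha)dZ$ keeps $\hI$ positive and gives
$\int_u^ty\le C\delta'$. So $(s,y,\pi)$ has variation at most $C\delta'$. Since
\[
d\dot G=\partial_G\mathsf f\,\dot G\,dt+O(|d(s,y,\pi)|),\qquad|\dot G(u)|\le C\delta',
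\]
also $\int_u^t|\dot G|\le C\delta'$. For small $\delta'$ the filter thus stays in
the ball of half the radius throughout $[u,t]$.

On such an interval the estimate in (c) holds, and it also bounds
$\int\chi_2\,dt$. Indeed, let $\tilde y=0$ first. Then $\chi_2$ is bounded by
variation of constants and integration by parts. For $f=1$ and $f=F_{12}$ we have
$\int f\chi_2\,dt=\int f(r-k)^{-1}d(\chi_2-\mu_2)$, and we integrate by parts
again. Gronwall's lemma gives the general case. The martingale terms of \eqref{err}
are $O(\Xi)$ wherever $G$ has bounded variation, so (c) implies (d).

\emph{Up to time $\sigma$.} For small $\delta$ the above applies on $[0,\sigma]$,
by \eqref{clock}. This finishes the proof if $\sigma=\infty$. Otherwise, as
$n\to\infty$, we get $\int_0^\sigma y=\delta+o(1)$,
$(s,y)(\sigma)=(e^{-\beta\delta},\bar y(\delta))+o(1)$ and $G=G^0+O(\delta)$. Hence
\[
\frac{Q(\sigma)}n=\delta\,\Pi+O(\delta^2)+o(1),\qquad
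\Pi=\begin{pmatrix}\beta-2\beta G^0_1-\alpha(G^0_1)^2&r_+G^0_1\\
r_+G^0_1&r_+G^0_2\end{pmatrix}.
\]
Let $\bar F$ be $F(0)-\frac12r_+\mathrm{Id}$ at the initial rest point. Its
eigenvalues are $-r_+/2$ and $-\kappa_+$. The rest point equations give
\[
\bar F\Pi+\Pi\bar F^\top=-r_+\big(\beta\xi_1\xi_1^\top+\rho\xi_2\xi_2^\top
+\alpha G^0G^{0\top}\big).
\]
Thus $\Pi$ is positive definite. Fix $\delta$ so small that $Q(\sigma)$ is too.

\emph{Through the peak.} Consider \eqref{filter} with $d\nu=0$, started at time
$\sigma$ from $(e^{-\beta\delta},\bar y(\delta),\pi(\sigma),G(\sigma))$. Then
$(s,y)=(e^{-\beta\bar z},\bar y(\bar z))$, where $\dot{\bar z}=\bar y(\bar z)$. This
pair converges exponentially fast to $(e^{-\beta z_*},0)$. The matrix $Q$ solves a
Kalman--Bucy Riccati equation, so it exists globally and is positive semidefinite.

Completing the square in $G_1$ gives $\dot\pi\le Cy$, so $0\le\pi\le C$.
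Semidefiniteness gives $|yG_1|\le C\sqrt{yG_2}$. The last equation of
\eqref{filter} now shows that $c\le G_2\le C$ and $k\to k(\alpha,\beta_-)>0$.
Therefore $G_1$ is bounded, $\pi$ converges, and then $G_1$ converges. These
estimates are uniform. After a fixed time $T_0$, this noise-free solution is as
close as we wish to a rest point in a fixed compact set, and $\bar z$ is as close as
we wish to $z_*$.

On $[\sigma,\sigma+T_0]$ we have $\omega:=Z/n-\alpha\bar z=O(n^{-1/3})$ by
\eqref{clock}. For the actual filter, $(M/n-(\xi_3+G)\omega,\pi,G)$ solves an
ordinary differential equation that is polynomial in these variables and in
$\omega$. For $\omega=0$ it is solved by the noise-free solution. By Gronwall's
lemma the two differ by $o(1)$. This gives (a), (c) and (d) on this bounded
interval.

\emph{After the peak.} By \eqref{clock}, at most $\delta'n$ further detections occur
if $T_0$ is large. The first step therefore applies on $[\sigma+T_0,\infty)$.

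For the last assertion let $X'=(n'/n)X$. Then $X'/n'=X/n$ and
$dZ=\alpha'I'dt+d\tN_3$. The path $X'$ has the drift of the primed model and a
forcing term of size $O(\Xi)$, and the initial error is $O(1)$. Nothing else was
used.
\end{proof}

The second lemma describes the shape of the outbreak, including times at which
counts are small.

\begin{lemma}\label{lshape}
There is one tame variable $\T_*\ge1$ such that on $\Omega_n$, for all $u\le t$:
\begin{itemize}
\item[(a)] $\varrho(u,t)\le\T_*\Psi(w(u,t))$.
\item[(b)] $I_ue^{-\int_u^t(r^*)^-}\le\T_*(1+I_t)$ and
$I_te^{-\int_u^t(r^*)^+}\le\T_*(1+I_u)$. Moreover,
$1+\min(I_u,I_t)\le\T_*w(u,t)$.
\item[(c)] If $\sigma<\infty$, then
$|\sigma-t_1|+|T_e-t_2|+\sup_{v<T_e}|\log(I_v/\ell(v))|\le\T_*$. If
$\sigma=\infty$, then $T_e+\sup_{v<T_e}\log I_v\le\T_*$.
\end{itemize}
Furthermore, for every tame family $(\T_u)$ indexed by the integers $u\ge0$,
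\begin{equation}\label{sums}
\sum_{u<T_e}\T_u\le\T\log n,\qquad\sum_{u<T_e}\T_u\sqrt{1+I_u}\le\T\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
Stop all processes when some $|\tN_j|$ first exceeds $n^{2/3}$. Until then
$S\ge cn$, so $\underline X\ge c(1+I)$. Let $O_i$ be the time spent at level $i$,
that is, in $\{2^i\le I<2^{i+1}\}$. Put $c_0=\frac12\min(r_+,|r_-|)$. Since $r^*$ is
nonincreasing, time splits into three intervals.
\begin{itemize}
\item While $r^*\ge c_0$, the generator maps $f=\exp(-c_12^{-i}I)$ to at most
$-c\,2^{-i}If$, provided $c_1$ is a small constant.
\item While $|r^*|<c_0$, \eqref{clock} gives $\dot z\ge c$. This lasts at most $C$.
\item While $r^*\le-c_0$, the generator maps the concave function
$1-\exp(-2^{-i}I)$ to at most $-c_02^{-i}I\exp(-2^{-i}I)$.
\end{itemize}
By Dynkin's formula, the conditional expectation of the remaining part of $O_i$ is
at most $C$ at every stopping time. By (A2), the $O_i$ are uniformly tame.

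Restricted to level $i$, the martingale $H^j$ has bracket at most $C2^{-i}O_i$ and
jumps at most $C2^{-i}$. By \eqref{BR} its squared supremum is at most
$2^{-i}\T_i$. In the same way, level $i$ contributes at most $2^{-i}\T_i$ to the
integral in $\varrho$. The variable $\sup_i\T_i/(1+i)$ is tame. Only levels with
$2^{i+1}\ge w(u,t)$ are visited during $[u,t]$, and summing over them gives (a).

Expanding the jumps of $\log I$ and using (a), we find one tame $\T\ge1$ with
\begin{equation}\label{logI}
\Big|\log\frac{I_t}{I_u}-\int_u^tr^*dv\Big|\le\T\,w(u,t)^{-1/4}
\qquad\text{for all }u\le t<T_e .
\end{equation}
The right side is at most $1$ on intervals where $I\ge i_0:=\lceil\T^4\rceil$. If
$I_u>i_0$, apply \eqref{logI} from $u$ until $t$ or the next visit to $i_0$,
whichever comes first. This gives the first bound of (b), which is trivial if
$I_u\le i_0$. The second follows by arguing backwards from $t$. For the third, let
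the minimum $w(u,t)$ be attained at $v$. If $r^*_v\ge0$, apply the first bound on
$[u,v]$. Otherwise apply the second on $[v,t]$.

Next, $T_e=\sum_iO_i\le\T\log n$. By \eqref{clock},
\begin{equation}\label{rpm}
|r_t^*-r_\pm|\le C(I_t/n+n^{-1/3}),
\end{equation}
with the upper sign for $t\le\sigma$ and the lower sign for $t\ge\sigma$. The right
side has a tame integral over $[0,T_e]$. So \eqref{logI} gives
\[
\sup_{t<T_e}\big|\log I_t-r_+(t\wedge\sigma)-r_-(t-\sigma)^+\big|\le\T .
\]
Now (c) follows from $I_{T_e-}=1$ and, if $\sigma<\infty$, from
$cn\le I_\sigma\le n+1$.

Finally, (c) implies $I_u\le\ell(u)e^{C\T_*}$. Together with $I_u\le n+1$, this
gives $\|\one_{\Omega_n}\sqrt{I_u/n}\|_q\le C_q(1+|u-t_1|)^{-2}$. Also
$\Pp(T_e>u,\Omega_n)\le C_q(u^{-1}\log n)^q$ for every $q$. The inequalities of
H\"older and Minkowski yield \eqref{sums}.
\end{proof}

By (K) and Lemma \ref{lshape}(b), on a block $[u,u+1]$ the oscillation of $\tN_j$ is
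at most $\T\sqrt{1+I_u}$, and $\int(dN+I\,dv)\le\T(1+I_u)$.

\begin{lemma}\label{lpred}
Let $\Lambda'$ be a predictor and $\phi'(t,u)=\exp\int_u^t(r'-k')dv$. Then
\begin{equation}\label{phi}
\phi'(t,u)(1+I_u)\le\T e^{-c(t-u)}w(u,t),\qquad
|\alpha I_t-\Lambda'_t|\le\T\sqrt{1+I_t}.
\end{equation}
In particular $\sqrt{1+\alpha I_t}-\sqrt{1+\Lambda'_t}$ is tame, and so are the
ratio of these two roots and its inverse. The process $\Lambda=\alpha\hI$ is a
predictor.
\end{lemma}

\begin{proof}
Outside an interval of bounded length, $k'-r'\ge c+(r^*)^-$. The first bound
therefore follows from Lemma \ref{lshape}(b). Next,
\[
d(\alpha I-\Lambda')=(r'-k')(\alpha I-\Lambda')dt+\alpha(r^*-r')I\,dt
+\alpha\,d(\tN_1-\tN_2-\tN_3)-k'd\tN_3 .
\]
Use variation of constants. By the first bound, the term with $r^*-r'$ contributes
at most $\T n^{-1/2}(1+I_t)$. After integration by parts, the martingale terms on
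the block starting at $u$ contribute at most
$\T\phi'(t,u)\sqrt{1+I_u}\le\T e^{-c(t-u)}\sqrt{1+I_t}$. Summation proves the
second bound. The last assertion follows from Lemma \ref{lpath}.
\end{proof}

The fourth lemma is an integration by parts in the hidden events. It leaves the
observation unchanged, so its weights may depend on the whole observed path.

\begin{lemma}\label{libp}
Fix $t$ and $l\in\{1,2\}$. Let a bounded function $b$ on $[0,t]$, a number
$\varsigma\ge1$ and a function $\varphi$ be $\FZ_t$-measurable, with
\begin{equation}\label{steinb}
|\varphi|\le2,\qquad|\varphi'|\le\varsigma^{-1},\qquad
\operatorname{Lip}(\varphi')\le2\varsigma^{-2}.
\end{equation}
Then, with $\varphi$ and $\varphi'$ evaluated at $I_t$,
\begin{multline*}
\Big|\E\Big[\varphi\int_0^tb\,d\tN_l-\int_0^tb(u)a_l(X_u)\,
\xi_l\cdot(\varphi'e_2+\varphi H_{u,t})\,du\ \Big|\ \FZ_t\Big]\Big|\\
\le C\,\E\Big[\int_0^t|b(u)|\big(\varrho(u,t)+\varsigma^{-2}\big)(dN_u+I_udu)\ \Big|\ \FZ_t\Big].
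\end{multline*}
\end{lemma}

\begin{proof}
Set the rates to zero outside the nonnegative quadrant. Relative to three
independent unit Poisson processes, the configuration $\omega$ of jump times and
types in $[0,t]$ has density
\[
p(\omega)=e^{3t}\prod_{(v,j)\in\omega}a_j(X_{v-})\,\exp\Big(-\sum_j\int_0^ta_j(X_v)dv\Big).
\]
When $p(\omega)>0$, define
\[
R^\pm_u=\prod_{(v,j)\in\omega,\ v>u}\frac{a_j(X_{v-}\pm\xi_l)}{a_j(X_{v-})}\,
\exp\Big(-\sum_j\int_u^t[a_j(X_v\pm\xi_l)-a_j(X_v)]dv\Big)
\]
and $\chi^\pm_u=\one\{1/2\le R_u^\pm\le2\}$. Let $\omega^+$ be $\omega$ with the point
$(u,l)$ added. Then
\[
p(\omega^+)\chi^-_u(\omega^+)=p(\omega)\,a_l(X_u)R^+_u\chi^+_u ,
\]
because, if either side is nonzero, both densities are positive and
$R^-_u(\omega^+)=1/R^+_u(\omega)$. Adding the point does not change $Z$. Mecke's
formula (A3) thus gives
\begin{equation}\label{mecke}
\E\Big[\varphi(I_t)\int_0^tb\chi^-dN_l\,\Big|\,\FZ_t\Big]
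=\E\Big[\varphi(I_t+\xi_l\cdot e_2)\int_0^tb\,a_l(X)R^+\chi^+du\,\Big|\,\FZ_t\Big].
\end{equation}
Write $\varrho=\varrho(u,t)$. If $\varrho$ is below a small constant, then
$S,I\ge2$ on $[u,t]$. There
$a_j(X\pm\xi_l)/a_j(X)=1\pm\xi_l\cdot h_j(X)+O(\underline X^{-2})$, so that
$|\log R^\pm_u\mp\xi_l\cdot H_{u,t}|\le C\varrho$. It follows that
\[
1-\chi^-_u\le C\varrho,\qquad|R^+_u\chi^+_u-1|\le C\sqrt\varrho,\qquad
|R^+_u\chi^+_u-1-\xi_l\cdot H_{u,t}|\le C\varrho .
\]
For larger $\varrho$ these three bounds are trivial. Insert them and the Taylor
expansion of $\varphi$ into \eqref{mecke}, and use
$2\sqrt\varrho/\varsigma\le\varrho+\varsigma^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
By Lemmas \ref{lpath} and \ref{lpred}, only \eqref{main} remains. Fix $t$ and let
$\phi(v,u)=\exp\int_u^v(r-k)$. Let $\mathcal O\in\FZ_t$ be the event that, on
$[0,t]$, the bounds of Lemma \ref{lpath}(a) hold and $\phi(v,u)\le Ce^{-c(v-u)}$.
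It contains $\Omega_n$. We work on $\mathcal O$.

\emph{The adjoint equation.} Let $\dot\psi=-F(y)^\top\psi$ on $[0,t]$, with
$\psi(t)=e_2$. Then $|\psi_2(u)|\le\phi(t,u)+C\sup_{[u,t]}|\psi_1|$ and
$|\psi_1(u)|\le\beta\int_u^ty|\psi_2|$. Gronwall's lemma gives
\begin{equation}\label{psi}
|\psi(u)|\le\phi(t,u)+C\vartheta,\qquad\vartheta=\int_0^ty_u\phi(t,u)\,du\le C .
\end{equation}
On $\Omega_n$, \eqref{phi} yields $\vartheta\le\T(1+I_t)/n$. By \eqref{err},
\begin{equation}\label{dual}
\Er_2(t)=\int_0^t\psi\cdot(\xi_1d\tN_1+\xi_2d\tN_2-G\,d\tN_3)
+\frac\beta n\int_0^t(\psi\cdot\xi_1)\Er_1\Er_2\,du .
\end{equation}

\emph{A conditional Stein identity.} For $l=1,2$ let $g_l=\xi_l+Q_-h_l(M_-)$ and
$b_l=g_l\cdot\psi$. The $g_l$ are bounded, because $Qe_2=\hI G$ and $\hS\ge cn$. By
\eqref{ric},
\[
d(Q\psi)=(AQ+\Sigma)\psi\,du+\Gamma\psi\,d\nu
=\sum_lb_la_l(M)\xi_l\,du+\Gamma\psi\,d\nu .
\]
Consequently $\int_0^v\sum_lb_la_l(X)\xi_l\,du=Q(v)\psi(v)+D_v$, where
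\[
D_v=-Q(0)\psi(0)+\int_0^v(d\mathcal Y)\psi,\qquad
d\mathcal Y=\sum_l(a_l(X)-a_l(M))\,\xi_lg_l^\top du-\Gamma\,d\nu .
\]
Put $d\mathcal U=\sum_{j=1}^3Q_-(h_j(X_-)-h_j(M_-))\,d\tN_j$ and $H_v=H_{0,v}$.
Fubini's theorem gives
\[
\sum_l\int_0^tb_la_l(X)\,\xi_l\cdot H_{u,t}\,du
=\sum_{j=1}^3\int_0^t\psi\cdot Q_-h_j(M_-)\,d\tN_j+\int_0^t\psi\cdot d\mathcal U
+\int_0^tD_-\cdot dH .
\]
Subtract the first sum on the right from $\sum_l\int b_l\,d\tN_l$. Since
$Qh_3(M)=G$, what remains is the first integral in \eqref{dual}. Let
$\varsigma^2=1+Q_{22}(t)$ and sum Lemma \ref{libp} over $l$. For every $\varphi$
satisfying \eqref{steinb} we obtain
\[
\big|\E[(I_t-\hI_t)\varphi(I_t)-\varsigma^2\varphi'(I_t)\mid\FZ_t]\big|
\le C\,\E[\mathcal R_1+\mathcal R_2\mid\FZ_t],
\]
where
\begin{align*}
\mathcal R_1&=\int_0^t|\psi|\big(\varrho(u,t)+\varsigma^{-2}\big)(dN+I\,du)
+\Big|\int_0^t\psi\cdot d\mathcal U\Big|+\Big|\int_0^tD_-\cdot dH\Big|,\\
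\mathcal R_2&=\frac{1+|D_t|}\varsigma+\frac1n\int_0^t|\psi||\Er_1\Er_2|\,du .
\end{align*}
Apply Stein's lemma (A4) to a countable family of Lipschitz functions that
determines $W_1$. Replacing the variance $\varsigma^2$ by $Q_{22}(t)$ costs at most
$1$. Hence
\begin{equation}\label{Wb}
\mathcal W_t\le1+C\,\E[\mathcal R_1+\mathcal R_2\mid\FZ_t]\qquad\text{on }\mathcal O .
\end{equation}

\emph{Estimate of $\mathcal R_2$ on $\Omega_n$.} Split $(0,t]$ into blocks $(u,u']$,
with $u$ an integer and $u'=(u+1)\wedge t$. The function $\psi$ is anticipating, but
$|\dot\psi|\le C|\psi|$. So for every vector measure $\mu$,
\begin{equation}\label{block}
\Big|\int_{(u,u']}\psi\cdot d\mu\Big|\le C|\psi(u)|
\Big(|\mu(u,u']|+\int_u^{u'}|\mu(v,u']|\,dv\Big).
\end{equation}
We have $|a_l(X)-a_l(M)|\le C(|\Er_2|+I|\Er_1|/n)\le\T\sqrt{1+I}$. Let $o_u$ be the
oscillation of $\mathcal Y$ on the block plus $\int_u^{u'}|\Er_2|$. By (K),
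$o_u\le\T\sqrt{1+I_u}$. Also $\sum_uo_u\le Cn$ pathwise.

By \eqref{phi}, $\sum_u\phi(t,u)o_u\le\T\sqrt{1+I_t}$. The same bound holds for
$\vartheta\sum_uo_u$. For $t<T_e$ this follows from \eqref{sums}, and for
$t\ge T_e$ from $\vartheta\le\T/n$. With \eqref{psi} we get
$|D_t|+\int|\psi||\Er_2|\le\T\sqrt{1+I_t}$. Since $1+I_t\le\T\varsigma^2$ and
$\sup|\Er_1|\le C\,\Xi$, the variable $\mathcal R_2$ is tame.

\emph{Estimate of $\mathcal R_1$ on $\Omega_n$.} Write
\[
\int_0^tD_-\cdot dH=D_0\cdot H_{0,t}+\int_0^tH_{v,t}^\top(d\mathcal Y_v)\psi(v).
\]
The first term is tame by Lemma \ref{lshape}(a). Blocks with $u\ge T_e$ contribute
nothing to the remaining terms of $\mathcal R_1$. We claim that any other block
contributes at most
\begin{equation}\label{contrib}
\T\,|\psi(u)|\,(1+I_u)\,\Psi(w(u,t)).
\end{equation}
Note that $(1+I_u)\Psi(w(u,t))\ge\log2$. For the first term of $\mathcal R_1$ the
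claim follows from Lemma \ref{lshape}(a). While $I\ge1$, the integrands of
$\mathcal U$ are at most $C(|\Er_2|/I+|\Er_1|/n)$. The block increments of
$\mathcal U$ are therefore tame by (K), and \eqref{block} applies. For the third term
and $v_0\in[u,u']$,
\[
\int_{(v_0,u']}H_{v,t}^\top d\mathcal Y_v=H_{u',t}^\top(\mathcal Y_{u'}-\mathcal Y_{v_0})
+\int_{(v_0,u']}dH_v^\top(\mathcal Y_{v-}-\mathcal Y_{v_0}).
\]
The first summand is at most $\T\sqrt{(1+I_u)\Psi(w(u,t))}$. The second is tame by (K)
and Lemma \ref{lshape}(b). Another use of \eqref{block} proves the claim.

Insert \eqref{psi} into \eqref{contrib}. By \eqref{phi}, the terms with $\phi(t,u)$
sum to at most $\T\log(2+I_t)$. The last bound of Lemma \ref{lshape}(b) gives
$\Psi(w(u,t))\le\T(\Psi(1+I_u)+\Psi(1+I_t))$. By \eqref{sums}, the terms with
$\vartheta$ then sum to at most
\[
\sum_{u<T_e}\T_u\Big(\frac{1+I_t}n\log n+\frac{1+I_u}n\log(2+I_t)\Big)
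\le\T\Big(\frac{1+I_t}n\log^2n+\log(2+I_t)\Big).
\]
As $I_t\le n+1$, we conclude that
$\mathcal R_1\le\T\log^2(2+I_t)\le\T\log^2(2+\hI_t)$.

\emph{Conclusion.} Everywhere on $\mathcal O$ we have the crude bound
$\mathcal R_1+\mathcal R_2\le C(n+\int_0^\infty I\,du)^3\le C(n+\Xi)^3$. By
\eqref{Xi}, the event $\mathcal O\setminus\Omega_n$ contributes a bounded amount to
every moment. Divide \eqref{Wb} by $\log^2(2+\hI_t)$ and apply the conditional
Jensen inequality.
\end{proof}

\section{Impact of an unknown population size on dark figure estimation}

Now $\theta$ and $n$ are unknown and the whole path $Z$ is observed. We want to
estimate the total number infected, $N_{\rm tot}=n+1-S_\infty$. By \eqref{clock},
\begin{equation}\label{tot}
N_{\rm tot}=\gamma Z_\infty/\alpha+O(\Xi).
\end{equation}
The deterministic case curve solves $\dot Z=m\,\bar y(Z/m)$. It determines $\beta$,
$\gamma$ and $m=\alpha n$, but not $\alpha$. The gain of the filter does depend on
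$\alpha$, and a wrong gain leaves correlated residuals. Our estimator uses this in
two stages.

\paragraph{The trend.}
Let $\tau(v)$ be the time of detection number $\lceil vZ_\infty\rceil$, and let
$\mathcal T_{\beta,\gamma}(v)=\int_{z_*/2}^{vz_*}dz/\bar y(z)$. Among the pairs
occurring in $\Theta$, let $(\check\beta,\check\gamma)$ be a measurable minimizer of
\[
\int_{1/4}^{3/4}\big(\tau(v)-\tau(1/2)-\mathcal T_{\beta,\gamma}(v)\big)^2dv .
\]
Round $Z_\infty/z_*(\check\beta,\check\gamma)$ up to a perfect square $\hat m$. Round
$\check\beta,\check\gamma$ up to multiples $\hat\beta,\hat\gamma$ of $\hat m^{-1/2}$.

\paragraph{The noise level.}
For a trial value $a>0$ put
\[
b_t=\hat\beta e^{-\hat\beta Z_{t-}/\hat m},\quad r'_t=b_t-\hat\gamma,\quad
\varkappa_t=\sqrt{r_t'^2/4+2ab_t},\quad k'_t=\varkappa_t+r'_t/2 .
\]
Starting from $\Lambda'_0=1$ and $Y_0=0$, solve
\begin{equation}\label{trial}
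d\Lambda'=r'\Lambda'dt+k'(dZ-\Lambda'dt),\qquad
dB'=\frac{dZ-\Lambda'dt}{\sqrt{1+\Lambda'_-}},\qquad dY=-\varkappa Y\,dt+dB' .
\end{equation}
Define the scoring step
\[
\mathcal S(a)=a+\frac{\int_0^{\tau(1)}(b/\varkappa)\,Y_-\,dB'}
{\int_0^{\tau(1)}b^2/(2\varkappa^3)\,dt}.
\]
Project $\mathcal S(1)$ onto $[\min_\Theta\alpha,\max_\Theta\alpha]$ and round it up
to a multiple $\check\alpha$ of $(\log\hat m)^{-1/2}$. Finally set
\[
\hat\alpha=\mathcal S(\check\alpha),\qquad\hat n=\hat m/\hat\alpha,\qquad
\widehat N_{\rm tot}=\hat\gamma Z_\infty/\hat\alpha .
\]
Estimates that are undefined or not positive are replaced by $1$.

Let $\bar\Pp_{\theta,n}$ be the law conditioned on a major outbreak,
$\{Z_\infty\ge\sqrt n\}$. Put $\epsilon_n=(\log n)^{-1/2}$ and
\begin{equation}\label{info}
\mathcal I(\theta)=\sum_\pm\frac{\alpha^2\beta_\pm^2}
{2|r_\pm|\,\big(r_\pm^2/4+2\alpha\beta_\pm\big)^{3/2}} .
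\end{equation}

\begin{theorem}\label{thmB}
\begin{itemize}
\item[(i)] Let $\theta_n\to\theta$ in $\Theta$. Under $\bar\Pp_{\theta_n,n}$,
\[
\sqrt{\log n}\,\log\big(\widehat N_{\rm tot}/N_{\rm tot}\big)
\Longrightarrow\mathcal N\big(0,\mathcal I(\theta)^{-1}\big).
\]
The same holds with the ratio replaced by $\hat\alpha/\alpha_n$ or $\hat n/n$.
\item[(ii)] Let $\theta$ be interior to $\Theta$. For $h\in\mathbb R$ let
$n_h=\lfloor ne^{-h\epsilon_n}\rfloor$ and $\theta_h=(\alpha n/n_h,\beta,\gamma)$.
There are statistics $\Delta_n\Rightarrow\mathcal N(0,\mathcal I(\theta))$ such
that, under $\bar\Pp_{\theta,n}$, the exact likelihood ratio of the whole path $Z$
satisfies
\[
\log\frac{d\bar\Pp_{\theta_h,n_h}}{d\bar\Pp_{\theta,n}}(Z)
=h\Delta_n-\frac{h^2}2\mathcal I(\theta)+o_P(1).
\]
\item[(iii)] In the setting of (ii), let $\mathsf w\ge0$ be bounded, continuous, even
and nondecreasing on $[0,\infty)$. For any positive estimators $T_n(Z)$, which may
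use $\beta$, $\gamma$ and $m$,
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|h|\le R}\bar\E_{\theta_h,n_h}\,
\mathsf w\Big(\sqrt{\log n}\,\log\frac{T_n}{N_{\rm tot}}\Big)
\ge\int\mathsf w\,d\mathcal N\big(0,\mathcal I(\theta)^{-1}\big).
\]
\end{itemize}
\end{theorem}

The two summands in \eqref{info} come from the growth and the decline. Each phase
yields information at a constant rate per unit of time, however many cases occur.

We prepare the proof with some notation and two lemmas. Let $K=\log\log\log n$, so
that $\epsilon_ne^{CK}\to0$ for every $C$. The two \emph{flanks} are
\[
J_+=[K,t_1-K],\qquad J_-=[t_1+K,t_2-K].
\]
By Lemma \ref{lshape}(c), the events $\{Z_\infty\ge\sqrt n\}$, $\{\sigma<\infty\}$
and $\mathcal M=\{Z_K\ge K\}$ differ by sets of vanishing probability. Their
probabilities are bounded below, because the jump chain of $I$ dominates a random
walk with positive drift while $r^*\ge r_+/2$. We may therefore condition on
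$\mathcal M\in\FZ_K$, which does not change intensities after time $K$. The symbols
$O_P$ and $o_P$ refer to this conditional law. Filters are stopped if they violate
the bounds of Lemma \ref{lpath}(a), which never happens on $\Omega_n$.

Let $\lambda_t$ be the predictable version of $\alpha\E[I_t\mid\FZ_t]$, the exact
intensity of $Z$. Put $V=\sqrt{1+\Lambda}$ and $dB=(dZ-\lambda\,dt)/V_-$. Theorem
\ref{thmA} gives
\begin{equation}\label{int}
|\lambda_t-\Lambda_t|/V_t+|\sqrt{\lambda_t}-V_t|\le\T(1+I_t)^{-1/4}.
\end{equation}
On $J_\pm$ let $U_t=\int_{\inf J_\pm}^te^{-\kappa_\pm(t-u)}dB_u$, and define
\[
\Delta_n=\epsilon_n\sum_\pm\frac{\alpha\beta_\pm}{\kappa_\pm}\int_{J_\pm}U_-\,dB .
\]

Let $\mathcal G_R=\Omega_n\cap\{\sigma<\infty,\ \T_*\le R\}$. Its conditional
probability is close to one for large $R$ and $n$. A process $f$ on the flanks is
\emph{small} if for all $R,q$ there are $c,C>0$ with
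\[
\|f_t\one_{\mathcal G_R}\|_q\le C\exp\big(-c\operatorname{dist}(t,\{0,t_1,t_2\})\big).
\]
A small process times a tame one is small. By Lemma \ref{lshape}(c) and \eqref{rpm},
positive powers of $(1+I)^{-1}$ and of $(1+I)/n$ are small, and so is $r^*-r_\pm$ on
$J_\pm$. We write $\equiv$ for equality of differentials up to $f\,dt+g\,dB$ with
observable small $f,g$. By (A5), the integrals of such a remainder over subintervals
of a flank are uniformly $o_P(1)$.

Let $a$ be deterministic and range over a compact subset of $(0,\infty)$. A predictor
has \emph{level} $a$ if $k'-k(a,\beta_\pm)$ is small on $J_\pm$. We need three
examples.
\begin{itemize}
\item The process \eqref{trial} has level $a$ if $(\hat\beta,\hat\gamma,\hat m)$ is
replaced by deterministic values with relative errors $O(n^{-1/2})$. This follows
from \eqref{clock}.
\item The process $\Lambda$ has level $\alpha$. Let $g_\pm=1+k(\alpha,\beta_\pm)/\alpha$.
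On $\mathcal G_R$ the last equation of \eqref{filter} reads
\[
\dot G_2=-(G_2-g_\pm)\big(\alpha G_2+(\beta_\pm+\rho)/g_\pm\big)+O(e^{-c|t-t_1|}),
\]
on $[0,t_1]$ and $[t_1,t_2]$ respectively. Since $0<G_2\le C$ and $G_2(0)=g_+$, it
follows that $G_2-g_\pm=O(e^{-c|t-t_1|})$.
\item For the primed filter of Lemma \ref{lpath}, $\alpha'\hI'$ has level $\alpha'$ by
the same argument.
\end{itemize}

\begin{lemma}\label{lflank}
We have $\Delta_n\Rightarrow\mathcal N(0,\mathcal I(\theta))$ whenever
$\theta_n\to\theta$. Let $\Lambda'$ be a predictor of level $a$. Put
$V'=\sqrt{1+\Lambda'}$, $dB'=(dZ-\Lambda'dt)/V'_-$ and $x=2(V-V')$. On $J_\pm$, with
$\kappa=\kappa_\pm$, $\kappa'=\kappa(a,\beta_\pm)$ and $\dk=\kappa-\kappa'$,
\begin{equation}\label{ou}
dB'\equiv dB+x\,dt,\qquad dx\equiv-\kappa'x\,dt+\dk\,dB,\qquad d[B]\equiv dt .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lpred}, $x$ is tame, while $1/V$, $1/V'$ and $(r-r')V'$ are small. The
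first and third relations follow from \eqref{int} and
\[
dB'=\frac{V_-}{V'_-}\,dB+\Big(\frac{\lambda-\Lambda}{V'}+x+\frac{x^2}{4V'}\Big)dt,
\qquad d[B]=\frac{\lambda}{V^2}\,dt+\frac{dB}{V_-}.
\]
Taylor's formula at the jumps gives
\[
2\,dV'=(r'-k')\frac{\Lambda'}{V'}\,dt+\Big(\frac{k'}{V'_-}+O\big((V'_-)^{-3}\big)\Big)dZ
\equiv r'V'dt+k'dB' .
\]
Likewise $2\,dV\equiv rV\,dt+k\,dB$. Subtracting yields
$dx\equiv(r/2-k')x\,dt+(k-k')dB$, which is the second relation.

By (K), the oscillations of $B$ and $B'$ on unit blocks are tame. Hence $U$ is tame.
From $d(U^2)\equiv(1-2\kappa U^2)dt+2U_-dB$ we get
\[
\int_{J_\pm}U^2dt=\frac{\log n}{2\kappa_\pm|r_\pm|}+O_P(\sqrt{\log n}).
\]
So the bracket of $\Delta_n$ tends to $\mathcal I(\theta)$. Also
$\epsilon_n^4\int U^4V^{-4}\lambda\,dt=o_P(1)$, and (A5) applies.
\end{proof}

For the next lemma fix $h$. Primes refer to $(\theta',n')=(\theta_h,n_h)$, with law
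$\Pp'$, and $\Lambda'=\alpha'\hI'$. Constants may depend on $h$.

\begin{lemma}\label{lwin}
The total variation distance between $\Pp$ and $\Pp'$ on $\FZ_K$ tends to zero.
Moreover,
\[
|x_K|+\sup_{|t-t_1|\le K}|x_t|=O_P(\epsilon_ne^{CK}).
\]
\end{lemma}

\begin{proof}
As long as the two chains have made the same transitions, their rates differ by at
most $C\epsilon_nI$. Since $\E I_t\le e^{r_+t}$, a coupling fails before time $K$ with
probability $O(\epsilon_ne^{CK})$.

For the second assertion work on $\mathcal G_R$ and on $[0,t_1+K]$. Let
$\chi=M/n-M'/n'$. By Lemma \ref{lpath}(d), $|\chi|\le Cn^{-1/3}$. Before $\sigma$ both
filters lie in one ball on which $\partial_G\mathsf f$ is dissipative. Hence, for
$t\le\sigma$,
\[
|G-G'|(t)\le C\Big(\epsilon_n+\sup_{[0,t]}|\pi-\pi'|\Big),\qquad
|\pi-\pi'|(t)\le C\epsilon_n+C\int_0^ty\,(|G-G'|+|\pi-\pi'|)\,du .
\]
Both differences are $O(\epsilon_n)$ by Gronwall's lemma. The time remaining after
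$\sigma$ is at most $K+R$. Thus the gains $\mathcal K=\alpha(\xi_3+G)$ satisfy
$|\mathcal K-\mathcal K'|\le C\epsilon_ne^{C(K+R)}$.

Because $\beta$, $\gamma$ and $m$ are common to both filters,
\[
d\chi=F(y')\chi\,dt+m^{-1}(\mathcal K-\mathcal K')\big(d\tN_3+(\alpha I-\Lambda')dt\big),
\qquad|\chi(0)|\le C\epsilon_n/n .
\]
Use Lemma \ref{lpath}(c), \eqref{phi}, (A5) and $I_u\le e^{R+r_+u}$. As
$\Lambda-\Lambda'=m\chi_2$, we get for $t=K$ and for $t=t_1+K$ that
\[
\sup_{[0,t]}|\Lambda-\Lambda'|=O_P\big(\epsilon_ne^{CK}e^{r_+t/2}\big).
\]
Finally $|x|\le2|\Lambda-\Lambda'|/V$. Here $V\ge1$ always, and
$V\ge c\sqrt n\,e^{-C(K+R)}$ for $|t-t_1|\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
\emph{Part (i): the trend.} In a major outbreak, \eqref{clock} gives
$Z_\infty=mz_*+O(\Xi)$. Since $dt=n\,dz/I$, it also gives
$\tau(v)-\tau(1/2)=\mathcal T_{\beta,\gamma}(v)+O(\Xi/n)$ uniformly on $[1/4,3/4]$.
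The function $f=1/\mathcal T_{\beta,\gamma}'$ satisfies
$f'(v)=\beta e^{-\beta z_*v}-\gamma$. So $\beta z_*=-f'''/f''$, and then $\beta$ and
$\gamma$, are smooth functions of the derivatives of $f$ at $1/2$. Thus
$(\beta,\gamma)\mapsto\mathcal T_{\beta,\gamma}$ is an injective immersion into
$L^2[1/4,3/4]$, and its inverse is Lipschitz on compact sets.

It follows that $\hat\beta,\hat\gamma,\hat m$ have relative errors $O_P(n^{-1/2})$.
Because of the rounding, with probability as close to one as we wish they lie in a
deterministic set of bounded cardinality. We may therefore treat them as
deterministic. This is Le Cam's discretization device.

\emph{Part (i): the scoring step.} Let $a$ be deterministic and $J=J_\pm$. The process
$Y$ is tame, since $B'$ has tame block oscillations. By \eqref{ou},
$dY\equiv(x-\kappa'Y)dt+dB$. The product rule gives
\begin{align*}
d(x^2)&\equiv(\dk^2-2\kappa'x^2)\,dt+2\dk\,x_-\,dB,\\
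d(xY)&\equiv(\dk+x^2-2\kappa'xY)\,dt+(x+\dk\,Y)_-\,dB,\\
d(Y-U)^2&\equiv2(Y-U)\big(x+\dk\,U-\kappa'(Y-U)\big)\,dt .
\end{align*}
Put $\eta=1+|a-\alpha|\sqrt{\log n}$. The first line gives
$\int_Jx^2dt=\dk^2|J|/(2\kappa')+O_P(\eta)=O_P(\eta^2)$. The other two then give
\[
\int_JxY\,dt=\frac{\kappa^2-\kappa'^2}{4\kappa'^2}|J|+O_P(\eta),\qquad
\int_J(Y-U)^2dt=O_P(\eta^2).
\]
Since $\kappa^2-\kappa'^2=2\beta_\pm(\alpha-a)$,
\[
\int_J\frac b\varkappa\,Y_-\,dB'=\frac{\beta_\pm}{\kappa'}\int_JU_-\,dB
+(\alpha-a)\frac{\beta_\pm^2}{2\kappa'^3}|J|+O_P(\eta).
\]
With probability tending to one, $|\tau(1)-t_2|\le K$, because $I_{t_2-K}\to\infty$
and $T_e\le t_2+K$. Times outside the flanks therefore contribute $O_P(K)$ to both
integrals in $\mathcal S(a)$. Altogether,
\[
\mathcal S(a)=\alpha+\epsilon_n\,\alpha\,\mathcal I^{-1}\Delta_n
+O_P\big(K\epsilon_n^2+|a-\alpha|\epsilon_n\big).
\]
Taking $a=1$ shows that $\check\alpha=\alpha+O_P(\epsilon_n)$. By its rounding,
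$\check\alpha$ too may be treated as deterministic. Hence
$\epsilon_n^{-1}\log(\hat\alpha/\alpha)=\mathcal I^{-1}\Delta_n+o_P(1)$. Lemma
\ref{lflank} and \eqref{tot} prove (i).

\emph{Part (ii): up to time $t_*=t_2-K$.} Let $L_t$ be the density of the absolutely
continuous part of $\Pp'$ with respect to $\Pp$ on $\FZ_t$. By Lemma \ref{lwin},
$L_K=1+o_P(1)$. For $R>1$ let $\zeta=\inf\{t\ge K:L_t<1/R\}$. Every observable stopping
time $\zeta'\ge K$ satisfies
\begin{equation}\label{transfer}
\Pp(\mathcal M,\ \zeta'<\zeta)\le R\,\Pp'(\mathcal M,\ \zeta'<\infty).
\end{equation}
By \eqref{int} and Lemma \ref{lshape}(c), $\int_K^{t_*}(\sqrt\lambda-V)^2dt=o_P(1)$.
The same holds for the primed quantities under $\Pp'(\cdot\mid\mathcal M)$. Apply
\eqref{transfer} to the time at which the primed integral reaches a given level. This
gives $\int_K^{t_*\wedge\zeta}(\sqrt{\lambda'}-V')^2dt=o_P(1)$ under the unprimed law.

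On a flank, $\dk=-(h+o(1))\epsilon_n\alpha\beta_\pm/\kappa_\pm$. By \eqref{ou}, the
process $\tilde x=x-\dk\,U$ satisfies
$d(\tilde x^2)\equiv2\tilde x(\dk^2U-\kappa'\tilde x)dt$. It is $o_P(1)$ at the left
end of the flank by Lemma \ref{lwin}, and $\dk^4\int U^2dt=o_P(1)$. Therefore
\begin{equation}\label{xend}
\int_{J_\pm}(x-\dk\,U)^2dt=o_P(1),\qquad x_{t_*}=o_P(1).
\end{equation}
Between the flanks, $\int x^2dt=o_P(1)$ by Lemma \ref{lwin}.

We have $\lambda>0$ as long as $Z\le n$. Let $f=\sqrt{\lambda'/\lambda}-1$. Let
$g=-\dk\,U_-/V_-$ on the flanks and $g=0$ elsewhere. Since $V'-V=-x/2$, we have shown
\[
\int_K^{t_*\wedge\zeta}(f-g/2)^2\lambda\,dt=o_P(1),\qquad
\int g^2\lambda\,dt=h^2\mathcal I+o_P(1),\qquad\int g^4\lambda\,dt=o_P(1).
\]
By (A5), the first and third integrals remain $o_P(1)$ with $dZ$ in place of
$\lambda\,dt$. In particular $f$ is uniformly $o_P(1)$ at the jumps. Also
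$\int g^2(dZ-\lambda\,dt)$ and $\int(f-g/2)(dZ-\lambda\,dt)$ are uniformly $o_P(1)$.
By (A6), uniformly for $K\le t\le t_*\wedge\zeta$,
\begin{align*}
\log\frac{L_t}{L_K}&=2\int_K^t\log(1+f)\,dZ-\int_K^t(2f+f^2)\lambda\,du\\
&=\int_K^tg\,(dZ-\lambda\,du)-\frac12\int_K^tg^2\lambda\,du+o_P(1).
\end{align*}
The last two integrals do not involve $R$ and are uniformly $O_P(1)$. So
$\limsup_n\Pp(\zeta\le t_*\mid\mathcal M)\to0$ as $R\to\infty$. We conclude that
\begin{equation}\label{lan}
\log L_{t_*}=h\Delta_n-h^2\mathcal I/2+o_P(1).
\end{equation}
In particular, events in $\FZ_{t_*}$ that are negligible under
$\Pp'(\cdot\mid\mathcal M)$ are negligible under $\Pp(\cdot\mid\mathcal M)$.

\emph{Part (ii): extinction.} Let $\ell_*=\ell(t_*)=e^{|r_-|K}$. By \eqref{xend} and
$\epsilon_n\ell_*\to0$, we have $\hI_{t_*}-\hI'_{t_*}=o_P(\sqrt{\ell_*})$. Also
$G_2(t_*)-G_2'(t_*)=o_P(1)$. Apply Theorem \ref{thmA} to both models. The two
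conditional laws of $I_{t_*}$ given $\FZ_{t_*}$ are then at $W_1$-distance
$o_P(\sqrt{\ell_*})$. Since $I_{t_*}$ is of order $\ell_*$, they can be coupled so that
$\sqrt I-\sqrt{I'}\to0$ in probability.

By \eqref{clock} and Lemma \ref{lshape}(c), both conditional laws concentrate on states
with at most $\ell_*^2$ infectives and a susceptible fraction within $n^{-1/4}$ of
$e^{-\beta z_*}$. Start either model from such a state, with $i$ infectives. Couple it
to $i$ independent subcritical families with individual rates $\beta_-,\rho,\alpha$.
The expected total lifetime and number of births in these families are at most $Ci$.
Until $\sqrt n$ births have occurred, the individual rates differ by $O(\epsilon_n)$.
The coupling thus fails with probability $O(\epsilon_n\ell_*^2)\to0$.

Let $\mu_i$ be the law of the detection times of these families. The number of
families with at least one detection is binomial, with success probability in
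$[c,1-c]$. Given this number, the law of the detections does not depend on $i$. Hence
$\|\mu_i-\mu_{i+1}\|_{TV}\le C/\sqrt{i+1}$, and so
$\|\mu_i-\mu_{i'}\|_{TV}\le C|\sqrt i-\sqrt{i'}|$.

Given $\FZ_{t_*}$, the two laws of the future of $Z$ are therefore at total variation
distance $o_P(1)$. This gives $L_\infty/L_{t_*}=1+o_P(1)$. By Lemma \ref{lwin}, the
ratio of the two probabilities of a major outbreak tends to one. Now \eqref{lan} proves
(ii).

\emph{Part (iii).} Consider $\hat h=\epsilon_n^{-1}\log(\gamma Z_\infty/(\alpha T_n))$
as an estimator of $h$. By \eqref{tot}, under $\bar\Pp_{\theta_h,n_h}$ we have
$\hat h-h=-\epsilon_n^{-1}\log(T_n/N_{\rm tot})+o_P(1)$, uniformly for bounded $h$. The
loss $\mathsf w$ is uniformly continuous, so (ii) and (A7) give the claim.
\end{proof}

\appendix
\section*{Appendix}
\section{Standard results used in the proofs}

\begin{itemize}
\item[(A1)] \emph{Burkholder--Rosenthal inequality} \cite{llp}. For predictable $f$ and
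$q\ge2$,
\begin{equation}\label{BR}
\E\sup_t\Big|\int_0^tf\,d\tN_j\Big|^q\le C_q\,\E\Big(\int f^2a_j\,dt\Big)^{q/2}
+C_q\,\E\int|f|^qa_j\,dt .
\end{equation}

\item[(A2)] \emph{Energy inequality} \cite{llp}. Let $O$ be continuous, adapted and
increasing from $0$. If $\E[O_\infty-O_\tau\mid\mathcal F_\tau]\le C$ for all stopping
times $\tau$, then $\E O_\infty^q\le q!\,C^q$ for all integers $q\ge1$.

\item[(A3)] \emph{Mecke's formula} \cite[Theorem 4.1]{last}. For a Poisson process
$\omega$ with intensity measure $\mu$ and measurable $f\ge0$,
$\E\sum_{x\in\omega}f(\omega,x)=\int\E f(\omega+\delta_x,x)\,\mu(dx)$.

\item[(A4)] \emph{Stein's lemma} \cite[Lemma 2.4]{cgs}, after rescaling. For
$1$-Lipschitz $f$, the equation
$\varsigma^2\varphi'(x)-(x-b)\varphi(x)=f(x)-\int f\,d\mathcal N(b,\varsigma^2)$ has a
solution satisfying \eqref{steinb}.

\item[(A5)] \emph{Lenglart's inequalities and the martingale central limit theorem}
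\cite[Chapters I and VIII]{js}. Let $Z$ have intensity $\lambda$, let $g$ be
predictable, and let $\mathcal Z=\int g\,(dZ-\lambda\,dt)$. For $a,b>0$,
\[
\Pp\Big(\sup|\mathcal Z|>a,\ \int g^2\lambda\,dt\le b\Big)\le\frac b{a^2},\qquad
\Pp\Big(\int|g|\,dZ>a,\ \int|g|\lambda\,dt\le b\Big)\le\frac ba .
\]
If along a sequence $\int g^2\lambda\,dt\to v$ and $\int g^4\lambda\,dt\to0$ in
probability, with $v$ constant, then $\mathcal Z_\infty\Rightarrow\mathcal N(0,v)$.

\item[(A6)] \emph{Point process likelihood} \cite[Chapter VI]{bremaud}. Let a
nonexplosive point process have intensity $\lambda$ in its own filtration. Its density
on $[0,t]$ relative to the unit Poisson process is
$\exp(\int_0^t\log\lambda\,dZ-\int_0^t(\lambda-1)\,du)$.

\item[(A7)] \emph{Local asymptotic minimax theorem} \cite[Section 3.11]{vdvw}. Suppose
that experiments indexed by $h\in\mathbb R$ have the expansion in Theorem
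\ref{thmB}(ii), with $\mathcal I>0$. Then for all estimators $\hat h_n$ and losses
$\mathsf w$ as in Theorem \ref{thmB}(iii),
\[
\lim_{R\to\infty}\liminf_n\sup_{|h|\le R}\E_h\mathsf w(\hat h_n-h)
\ge\int\mathsf w\,d\mathcal N(0,\mathcal I^{-1}).
\]
\end{itemize}

\end{document}
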